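# Interference-Amplifying Strategies and the High-SNR Sum Capacity of a Class of Dirty Generalized Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user Gaussian generalized multiple-access channel (GMAC) with three additive interferences. Both encoders know $S_0$ noncausally, and only encoder $k$ knows $S_k$. The input powers $P_k$ and interference powers $Q_k$ are fixed, while the noise variances $N_1,N_2$ at the encoders and $N_3$ at the receiver vanish in fixed ratios. For independent noises we give an explicit condition, requiring $S_2$ to be weak and the overheard signals not to be too clean, under which the sum capacity is

$$\frac12\log\left[\max_{D}\frac{D}{Q_1N_3}\Big(\sqrt{Q_1-D}+\sqrt{P_1-D}+\sqrt{P_2-Q_2}\Big)^2\right]+o(1).$$

In the scheme attaining it, encoder 1 quantizes $S_1$ and cancels the quantization error, and both encoders then *amplify* the quantized interference. For $Q_2=0$, the condition holds whenever $P_1\ge\max\{P_2,Q_1\}$ and $N_2\ge 2N_3/3$. For $Q_2=0$ and physically degraded noises, including perfect output feedback, we determine the high-SNR sum capacity for all powers.

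## I. Introduction

In a GMAC each encoder overhears the channel and can use what it hears to cooperate with the other. The standard strategy, due to Willems [2], combines block Markov encoding with backward decoding. For the Gaussian channel without interference, Tuninetti [3] found the capacity region to within a constant gap.

Costa [4] showed that additive Gaussian interference costs nothing when the encoder knows it in advance. Wu, Vishwanath and Arapostathis [5] extended this to the multiple-access channel (MAC) with output feedback when both encoders know the interference.

The situation changes when the channel state information (CSI) is available at only one encoder. Without feedback, the sum capacity was found by Yang et al. [6] for independent messages, and by Somekh-Baruch, Shamai and Verdú [7] when the informed encoder knows both messages. For the doubly dirty MAC, Philosof et al. [8] developed lattice strategies. Wang [9] obtained the capacity region to within a constant gap when the encoders also confer over separate links.

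An informed encoder can also describe the state to its partner ahead of time. Zaidi et al. [10] used this idea on the relay channel. In [11] and [12], where the receiver knows the state, a cooperation codeword carries a message and is also correlated with the state. Our scheme uses this device.

Emadi, Khormuji, Skoglund and Aref [1] studied the dirty GMAC considered here and derived inner bounds. Their cooperation codeword is independent of the private interferences, which are partially cleaned and then precoded against. In this paper we ask whether an encoder should instead *reinforce* the interference that it does not know, and what the best possible gain is. The gain in question is bounded, so constant-gap results cannot determine it. To our knowledge, no earlier converse for this model is tight to within $o(1)$ when a private interference has finite, nonzero power.

We determine the high-SNR sum capacity under an explicit condition on the parameters (Theorem 3). When $S_2$ is absent and the noises are physically degraded, no condition is needed (Theorem 4). When $S_1$ is the only interference, the sum capacity strictly exceeds the sum rate of [1] and the capacity in [7] at high SNR (Proposition 3).

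The main new ingredient is the converse. It shows that state information which reaches an encoder but is invisible in a coarse view of the output must be paid for in rate (Lemma 1). The coarse view is an auxiliary receiver in the spirit of [15]. We also use the conditional independence that underlies dependence balance bounds [13], [14].

*Organization:* Section II gives the model, Section III the achievable region, and Section IV the outer bound and the capacity results. Section V concludes.

*Notations:* Logarithms are natural and $\mathcal C(x):=\frac12\log(1+x)$. Boldface letters are vectors of length $n$, and $A^{t}=(A_1,\dots,A_t)$. For random vectors, $\langle\mathbf A,\mathbf B\rangle:=\frac1n\mathbb E[\mathbf A^{\mathsf T}\mathbf B]$, with norm $\|\cdot\|$.

## II. Channel Model

The channel of [1, Section IV] is

$$Y_j=X_1+X_2+S_0+S_1+S_2+Z_j,\qquad j\in\{1,2,3\},\tag{1}$$

where $S_i\sim\mathcal N(0,Q_i)$ and $Z_j\sim\mathcal N(0,N_j)$. These six sequences are i.i.d. in time and, unless stated otherwise, mutually independent. We assume $P_1,P_2,Q_1>0$ and $Q_0,Q_2\ge0$.

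The messages $M_1,M_2$ are independent and uniform. Encoder $k$ sends

$$X_{k,t}=\varphi_{k,t}(M_k,\mathbf S_0,\mathbf S_k,Y_k^{t-1}),\qquad \|\mathbf X_k\|^2\le P_k.$$

The receiver estimates both messages from $\mathbf Y_3$. A rate pair is achievable if the average error probability can be made to vanish, and $C_\Sigma$ is the supremum of the achievable sum rates.

By *high SNR* we mean that $N_j=\epsilon\nu_j$ and $\epsilon\to0$, with the $\nu_j>0$ and all powers fixed. We write

$$r:=\frac{N_2}{N_3},\qquad \underline\Gamma:=\liminf_{\epsilon\to0}N_3e^{2C_\Sigma},\qquad \overline\Gamma:=\limsup_{\epsilon\to0}N_3e^{2C_\Sigma}.$$

## III. Achievable Rate Region

Encoder 1 describes $S_1$ to encoder 2 one block ahead, in two layers. The first layer has distortion $D$ and is also decoded by the receiver. The second lowers the distortion to $H$ and is decoded only by encoder 2.

**Theorem 1.** *Let $0<H\le D\le Q_1$ and $\delta_0>N_2(D/H-1)$. Let $\delta_1,\delta_2,c_1,c_2>0$ and $c:=c_1+c_2$ satisfy*

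$$c_1^2+H+\delta_0+\delta_1<P_1,\qquad c_2^2+Q_2+\delta_2<P_2,\qquad c^2>D-H.$$

*Put $w:=\sqrt{Q_1-D}+\sqrt{c^2-D+H}$. For any correlation among $Z_1,Z_2,Z_3$, every nonnegative pair satisfying the following inequalities is achievable:*

$$\begin{aligned}R_1+\frac12\log\frac{(w^2+Q_0)Q_1}{w^2D}&<\min\left\{\mathcal C\Big(\frac{\delta_1}{\delta_0+N_2}\Big),\ \mathcal C\Big(\frac{w^2+Q_0}{\delta_2+\delta_0+N_3}\Big)\right\},\\ R_2&<\mathcal C\Big(\frac{\delta_2}{\delta_0+N_3}\Big).\end{aligned}\tag{2}$$

*Proof.* Let $\xi,\eta\sim\mathcal N(0,1)$, $S'\sim\mathcal N(0,H)$ and $S_0$ be independent, and put

$$S_1=\sqrt{Q_1-D}\,\xi+\tilde S,\qquad \tilde S=\sqrt{D-H}\,\eta+S',$$

$$U=w\xi+S_0,\qquad \zeta=\frac{\sqrt{c^2-D+H}\,\xi-\sqrt{D-H}\,\eta}{c}.\tag{3}$$

Then $\zeta$ has unit variance, the logarithm on the left of (2) equals $I(U;S_0,S_1)$, and $I(\eta;\tilde S)=\frac12\log(D/H)$. Choose $R_J>I(U;S_0,S_1)$ so that $R_1+R_J$ is below the minimum in (2). Choose $R_I$ strictly between $\frac12\log(D/H)$ and $\mathcal C(\delta_0/N_2)$. Transmission uses $B$ blocks of length $n$.

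**Codebook generation:** Let $l=(m_1,j)$, where $j$ has rate $R_J$, and let $i$ have rate $R_I$. For each block, generate the following independent i.i.d. Gaussian codebooks.

- *Descriptions:* $\mathbf u(l)$ and $\boldsymbol\eta(i)$, with the laws of $U$ and $\eta$.
- *Look-ahead signals:* $\mathbf x_1'(l)$ of variance $\delta_1$, and $\mathbf x_1''(i)$ of variance $\delta_0$.
- *Direct transmission:* $\mathbf x_2'(m_2)$ of variance $\delta_2$.

**Generating $\mathbf x_1^b$ at encoder 1:** Before transmission, encoder 1 processes every block $b$ as follows. It draws $j_b$ with probability proportional to the likelihood $p(\mathbf s_0^b,\mathbf s_1^b\,|\,\mathbf u(m_{1,b},j))$, and sets $l_b=(m_{1,b},j_b)$. This fixes

$$\boldsymbol\xi=(\mathbf u(l_b)-\mathbf s_0^b)/w,\qquad \tilde{\mathbf s}=\mathbf s_1^b-\sqrt{Q_1-D}\,\boldsymbol\xi.$$

It then draws $i_b$ with probability proportional to $p(\tilde{\mathbf s}\,|\,\boldsymbol\eta(i))$, which fixes $\mathbf s'$ and $\boldsymbol\zeta$ through (3). With $l_{B+1},i_{B+1}$ set to known values, it sends

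$$\mathbf x_1^b=c_1\boldsymbol\zeta-\mathbf s'+\mathbf x_1'(l_{b+1})+\mathbf x_1''(i_{b+1}).$$

**Generating $\mathbf x_2^b$ at encoder 2:** Knowing $(l_b,i_b)$ and $\mathbf s_0^b$, encoder 2 computes $\boldsymbol\zeta$ and sends

$$\mathbf x_2^b=c_2\boldsymbol\zeta-\mathbf s_2^b+\mathbf x_2'(m_{2,b}).$$

An encoder whose block would have energy above $nP_k$ sends zero instead. The pair $(l_1,i_1)$ is delivered in a preamble, in which encoder 2 is silent and encoder 1 uses Costa's code [4] at a rate below $\mathcal C(P_1/N_2)$. The preamble's length is a multiple of $n$ that does not depend on $B$.

**Decoding:** By (3), the outputs are

$$\mathbf y_j^b=\mathbf u(l_b)+\mathbf x_1'(l_{b+1})+\mathbf x_1''(i_{b+1})+\mathbf x_2'(m_{2,b})+\mathbf z_j^b.\tag{4}$$

- *Decoding at encoder 2:* It subtracts $\mathbf u$ and $\mathbf x_2'$, and successively decodes $l_{b+1}$ and $i_{b+1}$.
- *Decoding at the receiver:* It works backward from block $B$. Knowing $l_{b+1}$, it subtracts $\mathbf x_1'$ and successively decodes $l_b$ and $m_{2,b}$, treating $\mathbf x_1''$ as noise.

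Appendix I shows that the error probability vanishes. Letting $B\to\infty$ completes the proof. ∎

For $Q_2<P_2$, define

$$g(D,H):=\sqrt{Q_1-D}+\sqrt{\big(\sqrt{P_1-H}+\sqrt{P_2-Q_2}\big)^2-D+H},$$

$$F(D,H):=\frac{g(D,H)^2}{Q_1}\Big(\frac{1-r}{D}+\frac rH\Big)^{-1},\tag{5}$$

on the set where $0<H\le D$ and all radicands are nonnegative. The long radicand equals $P_1+P_2-Q_2-D+2\sqrt{(P_1-H)(P_2-Q_2)}$, so this set is convex and $g$ is concave.

**Proposition 1.** *If $Q_2<P_2$, then $\underline\Gamma\ge\sup F$. Moreover, for each $(D,H)$ with $F>0$, the sum rate $\frac12\log(F/N_3)-o(1)$ is achievable with any prescribed $R_2$ such that $R_2\to\infty$ and $\frac12\log(1/N_3)-R_2\to\infty$.*

*Proof.* By continuity and convexity, we may assume that $H<P_1$ and that the long radicand is positive. Take

$$\delta_0=N_2(D/H-1)+\epsilon^2,\qquad \delta_2=(\delta_0+N_3)e^{2R_2},\qquad \delta_1=\sqrt{\epsilon/\delta_2}.$$

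All three tend to zero, so $c_1,c_2$ can be chosen with $w\to g(D,H)$. Since $\delta_1\delta_2/\epsilon\to\infty$, the minimum in (2) is eventually its second term. Hence $R_1=\frac12\log\frac{g^2D}{Q_1\delta_2}-o(1)$ is achievable together with $R_2$, and the two rates add up as claimed. ∎

**Remark 1.** For $H=D$, the sum rate is $\frac12\log(g^2/N_3)-\frac12\log(Q_1/D)-o(1)$. The first term is the rate of three coherent transmitters, one of which is the quantized interference. The second is the rate–distortion function of $S_1$.

## IV. Sum Capacity at High SNR

### A. Dirty GMAC with partially informed encoders

For $x>0$, let $\kappa(x)$ be the root in $(0,1)$ of $\kappa=x(1-\kappa)^2$. It increases with $x$. Put $\kappa_1:=\kappa(N_2/N_3)$ and $\kappa_2:=\kappa(N_1/N_3)$.

**Theorem 2.** *For independent noises and all powers,*

$$\overline\Gamma\le\max\ \min_{k\in\{1,2\}}\ w^2(1-p_1-p_2)^{1-\kappa_k}\big[(1-\theta_k)(1-p_{3-k})\big]^{\kappa_k}.\tag{6}$$

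*The maximum is over $w\ge0$ and $\theta_k,\lambda_k\in[0,1]$, with*

$$p_k:=\lambda_k\theta_k,\qquad H_k:=Q_k(1-\theta_k),\qquad s:=\sqrt{p_1Q_1}+\sqrt{p_2Q_2},$$

*subject to $\lambda_1+\lambda_2\le1$, $H_k\le P_k$ and*

$$w^2-2ws+Q_1+Q_2\le P_1+P_2+2\sqrt{(P_1-H_1)(P_2-H_2)}.\tag{7}$$

*Proof.* See Appendix II. ∎

Now let $Q_2<P_2$ and define

$$\Gamma:=\max_{0<D\le\min\{P_1,Q_1\}}\frac D{Q_1}\Big(\sqrt{Q_1-D}+\sqrt{P_1-D}+\sqrt{P_2-Q_2}\Big)^2.\tag{8}$$

The objective is $F(D,D)$. Its logarithm is strictly concave, with slope $+\infty$ at the left end and $-\infty$ at the right end. It therefore has a unique maximizer $D^*$, which is interior. Put

$$a_0:=\sqrt{Q_1-D^*},\qquad a_1:=\sqrt{P_1-D^*},\qquad a_2:=\sqrt{P_2-Q_2},$$

and $a:=a_0+a_1+a_2$. Stationarity reads

$$D^*(a_0+a_1)=a\,a_0a_1.\tag{9}$$

Finally, put

$$\mu_1:=\frac{a_0a_2}{(a_0+a_1)(a_1+a_2)}\in(0,1),\qquad \mu_2:=\frac{Q_2\,a_1}{a\,a_2(a_1+a_2)}.$$

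**Theorem 3.** *Let the noises be independent, let $Q_2<P_2$, and suppose that*

$$\frac{\mu_1}{\kappa_1}+\frac{\mu_2}{\kappa_2}+2(1-\mu_1)\sqrt{\frac{Q_2}{\kappa_1\kappa_2D^*}}\le1.\tag{10}$$

*Then, for every $Q_0$, at high SNR*

$$C_\Sigma=\frac12\log\frac\Gamma{N_3}+o(1).\tag{11}$$

*Up to $o(1)$, this sum rate is achievable with any split in which both rates tend to infinity.*

*Proof.* Achievability is Proposition 1 with $H=D=D^*$. Appendix III shows that under (10) the right side of (6) is at most $\Gamma$. ∎

**Remark 2.** In the optimal scheme, $\mathbb E[X_2S_1]\to a_0a_2>0$. Encoder 2 removes the interference it knows and spends almost all its remaining power in phase with the quantized version of the other one.

**Remark 3.** Condition (10) forces $Q_2<D^*/4$. If $\mu_1<\kappa_1$ at $Q_2=0$, then by continuity (10) holds for all sufficiently small $Q_2>0$.

### B. Dirty GMAC with full CSI at one encoder

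In this subsection $Q_2=0$, and we write $\mu:=\mu_1$.

**Proposition 2.** *Let $Q_2=0$ and let the noises be independent.*

1. *Formula (11) holds if $r\ge\mu/(1-\mu)^2$. In particular, it holds if $P_1\ge\max\{P_2,Q_1\}$ and $r\ge2/3$.*
2. *If $r<\mu$, then $\underline\Gamma>\Gamma$, so (11) fails.*

*Proof.* 1) Condition (10) reduces to $\mu\le\kappa(r)$, which is $r\ge\mu/(1-\mu)^2$.

Suppose that $P_1\ge\max\{P_2,Q_1\}$. Then $a_0\le a_1$, and (9) gives $D^*\le a_1^2+a_1a_2/2$. Since $a_2^2\le P_1=D^*+a_1^2$, the ratio $x=a_1/a_2$ satisfies $4x^2+x\ge2$, that is, $(1+2x)^2\ge3(1+x)$. Also $\mu\le1/(2+2x)$. Hence

$$\frac\mu{(1-\mu)^2}\le\frac{2(1+x)}{(1+2x)^2}\le\frac23.$$

2) Differentiating (5) and using (9) gives, at $(D^*,D^*)$,

$$\frac{\partial\log F}{\partial H}=-\frac{\partial\log F}{\partial D}=\frac{r-\mu}{D^*}.\tag{12}$$

For $r<\mu$, lowering $H$ increases $F$, and Proposition 1 applies. ∎

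With physically degraded noises, the problem can be solved for all parameters.

**Theorem 4.** *Let $Q_2=0$, with the other powers arbitrary.*

1. *Suppose that $Z_3=Z_2+Z'$, where $Z_1,Z_2,Z'$ are independent Gaussians and $r<1$. Then $\underline\Gamma=\overline\Gamma=\sup F$. This value equals $\Gamma$ if and only if $r\ge\mu$.*
2. *Suppose that $Z_k=Z_3+Z_k'$ for $k=1,2$, where the Gaussian pair $(Z_1',Z_2')$ is independent of $Z_3$ and may be zero. Then (11) holds.*

*Proof.* See Appendix IV. ∎

**Proposition 3.** *Let $Q_0=Q_2=0$. At high SNR, the sum rate of [1, Theorem 1], maximized over all distributions meeting the power constraints, is at most $\frac12\log(\Gamma_0/N_3)+o(1)$, where*

$$\Gamma_0:=\max_{0\le H\le\min\{P_1,Q_1\}}\frac H{Q_1}\Big(\sqrt{Q_1-H+P_2}+\sqrt{P_1-H}\Big)^2<\Gamma.$$

*The same bound holds for the capacity when both encoders know both messages but have no feedback.*

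*Proof.* See Appendix IV. ∎

We close with two numerical examples for independent noises.

First, let $P_1=P_2=Q_1=P$, $Q_0=Q_2=0$ and $N_1=N_2=N_3$. Proposition 2 applies, and

$$\Gamma=\frac{207+33\sqrt{33}}{128}\,P\approx3.098P,\qquad \Gamma_0=2P.$$

The high-SNR sum capacity thus exceeds the sum rate of [1] by at least $0.31$ bit.

Second, let $P_1=Q_1=25$, $P_2=11$, $Q_2=1$ and $N_1=N_2=6N_3$. Then $D^*=15$, $\mu_1=1/4$, $\mu_2=1/60$ and $\kappa_1=\kappa_2=2/3$. The left side of (10) is about $0.981$, so this doubly dirty channel has $C_\Sigma=\frac12\log(54/N_3)+o(1)$.

## V. Conclusions

Under condition (10), beamforming with a quantized version of $S_1$ achieves the sum capacity of the dirty GMAC at high SNR, and the common interference costs nothing. When $S_2$ is absent and the noises are physically degraded, the two-layer scheme is asymptotically optimal for all powers.

For independent noises outside (10), we obtain only bounds. In particular, the case of two comparable private interferences remains open. For $Q_2=0$, we have not determined whether (11) holds when $\mu\le r<\mu/(1-\mu)^2$.

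## Appendix I

We use the soft-covering lemma [16, Lemma 1], which holds for general alphabets. Draw $e^{nR}$ codewords i.i.d. from $p_U$, with $R>I(U;S)$, and pass a uniformly chosen one through $p_{S|U}$. Then the expected total variation between the output law and the i.i.d. law $p_S$ tends to zero.

*Analysis of probability of error:* Fix $B$. In each block we change the joint law twice.

First, let $j_b$ be uniform, and generate $(\mathbf s_0^b,\mathbf s_1^b)$ from $\mathbf u(l_b)$ through $p_{S_0S_1|U}$. The conditional law of $j_b$ given the message, the states and the codebook is exactly the encoder's rule. By the lemma, this change has vanishing total variation. Under the new law, $\tilde{\mathbf s}$ is i.i.d. $\mathcal N(0,D)$ and independent of $l_b$, $\mathbf s_0^b$ and the codebooks.

Second, let $i_b$ be uniform, and generate $\tilde{\mathbf s}$ from $\boldsymbol\eta(i_b)$ through $p_{\tilde S|\eta}$. This change also has vanishing total variation, because $R_I>I(\eta;\tilde S)$.

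Under the resulting law, all indices are uniform and independent of each other and of the codebooks. Consider the system in which no block is replaced by zero and each decoding step is given the correct earlier indices. The actual system agrees with it unless one of the following events occurs.

- *A block exceeds its energy limit.* The inputs are i.i.d. Gaussian with variances below $P_k$, so this has vanishing probability.
- *A decoding step fails.* By (4), each step decodes a random Gaussian code in independent Gaussian noise. At encoder 2, the rates $R_1+R_J$ and $R_I$ are below $\mathcal C(\delta_1/(\delta_0+N_2))$ and $\mathcal C(\delta_0/N_2)$. At the receiver, the rates $R_1+R_J$ and $R_2$ are below the other two capacities in (2). The preamble also operates below capacity.

Hence the error probability vanishes under the actual law as well. The power constraints hold for every realization, so the codebooks and the encoder's randomness can be fixed. ∎

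## Appendix II

**Lemma 1.** *Let $\mathbf Z_2,\mathbf Z,\mathbf G$ be white Gaussian vectors with positive variances $N_2,N,\tau$, independent of each other and of a pair $(J,S)$. Let each $W_t$ be a square-integrable function of $(J,S,Z_2^{t-1})$. Put*

$$\mathbf V=\mathbf W+\mathbf Z_2,\qquad \mathbf Y=\mathbf W+\mathbf Z,\qquad \mathbf L=\mathbf W+\mathbf G.$$

*Then, with $\kappa=\kappa(N_2/N)$,*

$$I(\mathbf W;\mathbf L,\mathbf Y|J)\ge I(S;\mathbf L|J)+\kappa\,I(S;\mathbf V|\mathbf L,J).$$

*Proof.* Let $A_t=(J,\mathbf L,V^{t-1},Y^{t-1})$ and $B_t=(S,A_t,Y_t)$. Then $W_t$ is a function of $(S,A_t)$, and $B_t$ carries the same information as $(J,S,\mathbf L,Z_2^{t-1},Z^t)$. Define

$$\alpha_t:=h(Y_t|A_t)-h(Z_t)=I(W_t;Y_t|A_t)=I(S;Y_t|A_t),$$

$$\beta_t:=I(Z_{2,t};B_t)=I(Z_{2,t};\mathbf L|J,S,Z_2^{t-1}).$$

By the chain rule,

$$I(\mathbf W;\mathbf L|J)=I(S,\mathbf Z_2;\mathbf L|J)=I(S;\mathbf L|J)+\sum_t\beta_t.$$

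Also $I(\mathbf W;\mathbf Y|\mathbf L,J)=h(\mathbf Y|\mathbf L,J)-h(\mathbf Z)\ge\sum_t\alpha_t$. Therefore

$$I(\mathbf W;\mathbf L,\mathbf Y|J)\ge I(S;\mathbf L|J)+\sum_t(\alpha_t+\beta_t).\tag{13}$$

Let $E_t=W_t-\mathbb E[W_t|A_t,Y_t]$ and $m_t=\mathbb E[Z_{2,t}|B_t]$. For an input of finite power in Gaussian noise, the I-MMSE formula [17] states that $I(\mathsf{snr})=\frac12\int_0^{\mathsf{snr}}\mathrm{mmse}(x)\,dx$. Since the MMSE is nonincreasing, applying this given $A_t$ yields

$$\mathbb EE_t^2\le2N\alpha_t.$$

The Gaussian maximum-entropy bound gives $\beta_t\ge-\frac12\log(1-\mathbb Em_t^2/N_2)$, so $\mathbb Em_t^2\le2N_2\beta_t$. As $E_t$ is a function of $B_t$,

$$\mathbb E[E_tZ_{2,t}]=\mathbb E[E_tm_t]\le2\sqrt{NN_2\alpha_t\beta_t}.$$

Put $\gamma=N/N_2=(1-\kappa)^2/\kappa$. Using $\log x\le x-1$,

$$\begin{aligned}I(S;V_t|A_t,Y_t)&=h(V_t|A_t,Y_t)-h(Z_{2,t})+\beta_t\\&\le\frac12\log\frac{\mathbb E(E_t+Z_{2,t})^2}{N_2}+\beta_t\\&\le\gamma\alpha_t+2\sqrt{\gamma\alpha_t\beta_t}+\beta_t.\end{aligned}$$

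Consequently,

$$\begin{aligned}I(S;\mathbf V|\mathbf L,J)&\le I(S;\mathbf V,\mathbf Y|\mathbf L,J)\\&\le\sum_t\Big[(1+\gamma)\alpha_t+2\sqrt{\gamma\alpha_t\beta_t}+\beta_t\Big]\\&=\sum_t\Big[\frac{\alpha_t+\beta_t}\kappa-(1-\kappa)\big(\sqrt{\alpha_t}-\sqrt{\beta_t/\kappa}\big)^2\Big].\end{aligned}$$

Together with (13), this proves the lemma. ∎

*Proof of Theorem 2.* Take a sequence $\epsilon\to0$ along which $N_3e^{2C_\Sigma}\to\overline\Gamma$. By Fano's inequality, for each $\epsilon$ there is a code with $I(M_1,M_2;\mathbf Y_3)\ge n(C_\Sigma-\epsilon)$. Define

$$K=(M_1,M_2,\mathbf S_0),\qquad \mathbf T_k=\mathbf X_k+\mathbf S_k,\qquad \mathbf W=\mathbf T_1+\mathbf T_2,$$

$$\Pi=(K,\ \mathbf T_1+\mathbf Z_2,\ \mathbf T_2+\mathbf Z_1).$$

A hat denotes conditional expectation given $\Pi$. For small $\epsilon$, take $\mathbf V,\mathbf Y,\mathbf L$ as in Lemma 1, with $\tau=\sqrt\epsilon$ and $1/N=1/N_3-1/\tau$. Set

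$$\theta_k=\frac{\|\hat{\mathbf S}_k\|^2}{Q_k},\qquad p_k=\frac{\langle\mathbf S_k,\mathbf L\rangle^2}{Q_k\|\mathbf L\|^2},\tag{14}$$

with $\theta_2=p_2=0$ if $Q_2=0$.

*Step 1: bounding the rate.* Since $\mathbf Z_3$ is independent of $(K,\mathbf W)$,

$$\begin{aligned}n(C_\Sigma-\epsilon)&\le h(\mathbf W+\mathbf Z_3)-h(\mathbf W+\mathbf Z_3|K)\\&\le n\,\mathcal C(\|\mathbf W\|^2/N_3)-I(\mathbf W;\mathbf W+\mathbf Z_3|K).\end{aligned}$$

The combination $N_3(\mathbf L/\tau+\mathbf Y/N)$ is a sufficient statistic for $\mathbf W$, and it equals $\mathbf W$ plus white noise of variance $N_3$. The last mutual information is therefore $I(\mathbf W;\mathbf L,\mathbf Y|K)$. Let $J=(K,\mathbf S_2,\mathbf Z_1)$. The chain rule and Lemma 1 with $S=\mathbf S_1$ give

$$\begin{aligned}I(\mathbf W;\mathbf L,\mathbf Y|K)&=I(\mathbf S_2,\mathbf Z_1;\mathbf L,\mathbf Y|K)+I(\mathbf W;\mathbf L,\mathbf Y|J)\\&\ge I(\mathbf S_2;\mathbf L|K)+(1-\kappa)I(\mathbf S_1;\mathbf L|J)+\kappa I(\mathbf S_1;\mathbf V|J).\end{aligned}$$

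Here $\mathbf S_2$ is independent of $K$, and $\mathbf S_1$ is independent of $J$. We bound the three terms by the Gaussian rate–distortion function, using the following estimates.

- Projecting $\mathbf S_2$ on $\mathbf L$ leaves error $Q_2(1-p_2)$.
- Projecting $\mathbf S_1$ on the span of $\mathbf L$ and $\mathbf S_2$ leaves error $Q_1(1-p_1-p_2)/(1-p_2)$.
- The pair $(J,\mathbf V)$ determines $\mathbf Y_2$, hence $\mathbf T_2$, hence $\Pi$. It thus determines $\hat{\mathbf S}_1$, whose error is $Q_1(1-\theta_1)$.

We obtain

$$N_3e^{2(C_\Sigma-\epsilon)}\le(\|\mathbf W\|^2+N_3)(1-p_1-p_2)^{1-\kappa}\big[(1-\theta_1)(1-p_2)\big]^\kappa,\tag{15}$$

where $\kappa\to\kappa_1$ because $N/N_3\to1$. The same argument applies with the encoders exchanged.

*Step 2: two properties of the estimates.* By induction, $T_{k,t}$ is a function of $K$, $\mathbf S_k$ and the past of $\mathbf T_{3-k}+\mathbf Z_k$. Write $\mathbf u,\mathbf v$ for values of $\mathbf T_1+\mathbf Z_2$ and $\mathbf T_2+\mathbf Z_1$, and $\phi_N$ for the $\mathcal N(0,N)$ density. Given $K$, the density of $(\mathbf s_1,\mathbf s_2,\mathbf u,\mathbf v)$ is

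$$\Big[p(\mathbf s_1)\prod_t\phi_{N_2}\big(u_t-T_{1,t}(\mathbf s_1,v^{t-1})\big)\Big]\Big[p(\mathbf s_2)\prod_t\phi_{N_1}\big(v_t-T_{2,t}(\mathbf s_2,u^{t-1})\big)\Big].$$

So $\mathbf S_1$ and $\mathbf S_2$ are independent given $\Pi$. Moreover, $\Pi$ contains a noisy copy of each $\mathbf T_k$. Hence

$$\langle\hat{\mathbf S}_1,\hat{\mathbf S}_2\rangle=\langle\mathbf S_1,\mathbf S_2\rangle=0,\qquad \|\mathbf T_k-\hat{\mathbf T}_k\|^2\le N_{3-k}.\tag{16}$$

*Step 3: passing to the limit.* The eight vectors $\mathbf S_k,\mathbf X_k,\hat{\mathbf S}_k,\hat{\mathbf X}_k$ have bounded norms. Pass to a subsequence on which their Gram matrix converges, and realize the limit by Euclidean vectors with the same names.

By (16), in the limit $\mathbf X_k-\hat{\mathbf X}_k=-(\mathbf S_k-\hat{\mathbf S}_k)$. This vector has squared norm $H_k=Q_k(1-\theta_k)$ and is orthogonal to every hatted vector. Therefore

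$$\|\hat{\mathbf X}_k\|^2\le P_k-H_k,\qquad \mathbf W=\hat{\mathbf S}_1+\hat{\mathbf S}_2+\hat{\mathbf X}_1+\hat{\mathbf X}_2,\tag{17}$$

and $\langle\mathbf S_k,\mathbf W\rangle=\langle\hat{\mathbf S}_k,\mathbf W\rangle$.

Let $w=\|\mathbf W\|$. If $w=0$, then (15) gives $\overline\Gamma=0$. Otherwise, since $\tau\to0$, we have $p_k\to\lambda_k\theta_k$, where $\lambda_k$ is the squared cosine between $\mathbf W$ and $\hat{\mathbf S}_k$ (zero if $\hat{\mathbf S}_k=0$). The orthogonality in (16) gives $\lambda_1+\lambda_2\le1$. Finally, by (17),

$$w^2-2ws+Q_1\theta_1+Q_2\theta_2\le\|\mathbf W-\hat{\mathbf S}_1-\hat{\mathbf S}_2\|^2\le\big(\sqrt{P_1-H_1}+\sqrt{P_2-H_2}\big)^2,$$

which is (7). Taking limits in both versions of (15) proves (6). ∎

## Appendix III

Write $D=D^*$. Fix a feasible point of Theorem 2, and let $G$ be the minimum in (6) at that point. We may assume $G>0$, and must show that $G\le\Gamma=a^2D/Q_1$.

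*Linearizing the constraint.* Insert into (7) the inequalities

$$2ws\le\frac{a_0}aw^2+\frac a{a_0}s^2,$$

$$2\sqrt{(P_1-H_1)(P_2-H_2)}\le\frac{a_2}{a_1}(P_1-H_1)+\frac{a_1}{a_2}(P_2-H_2).$$

These two inequalities and (7) are all equalities at $(w,s,H_1,H_2)=(a,a_0,D,Q_2)$. Hence

$$\frac{a_1+a_2}{a}(w^2-a^2)\le\frac a{a_0}(s^2-a_0^2)+\frac{a_2}{a_1}(Q_1\theta_1-a_0^2)+\frac{a_1}{a_2}Q_2\theta_2.$$

Multiply by $D/(a(a_1+a_2))$, and use (9) and $1-\mu_1=aa_1/((a_0+a_1)(a_1+a_2))$. This gives

$$D\Big(\frac{w^2}{a^2}-1\Big)\le(1-\mu_1)s^2+\mu_1Q_1\theta_1+\mu_2D\theta_2-a_0^2.\tag{18}$$

*Combining the two bounds.* Put

$$\chi=\frac12\Big(1-\frac{\mu_1}{\kappa_1}-\frac{\mu_2}{\kappa_2}\Big),\qquad \omega_k=\mu_k+\chi\kappa_k,\qquad u=\chi\kappa_1,\qquad v=\chi\kappa_2D.$$

By (10), $\chi\ge0$. The weights $\omega_k/\kappa_k$ are nonnegative and sum to one, so $\omega_1+\omega_2<1$ and $u\le1-\mu_1$. Condition (10) then yields

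$$uv\ge(1-\mu_1)^2Q_2,\qquad v\ge(1-\mu_1)Q_2.\tag{19}$$

Take the geometric mean of the two terms in (6) with these weights, and then drop $p_2$ from every factor. We get

$$G\le w^2(1-p_1)^{1-\omega_1}(1-\theta_1)^{\omega_1}(1-\theta_2)^{\omega_2}.$$

Divide by $\Gamma$ and apply $\log x\le x-1$ to $w^2/a^2$, $Q_1(1-p_1)/D$, $Q_1(1-\theta_1)/D$ and $1-\theta_2$. With (18), this gives

$$\begin{aligned}D\log\frac G\Gamma&\le D\Big(\frac{w^2}{a^2}-1\Big)+a_0^2-(1-\omega_1)Q_1p_1-\omega_1Q_1\theta_1-\omega_2D\theta_2\\&\le(1-\mu_1)s^2-(1-\mu_1-u)Q_1p_1-uQ_1\theta_1-v\theta_2.\end{aligned}$$

Since $\lambda_1+\lambda_2\le1$, the Cauchy–Schwarz inequality gives

$$uQ_1\theta_1+v\theta_2\ge\big(\sqrt{uQ_1p_1}+\sqrt{vp_2}\big)^2.$$

On expanding this square and $s^2$, the terms in $Q_1p_1$ cancel, leaving

$$D\log\frac G\Gamma\le2\sqrt{Q_1p_1p_2}\Big[(1-\mu_1)\sqrt{Q_2}-\sqrt{uv}\Big]+p_2\Big[(1-\mu_1)Q_2-v\Big].$$

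Both brackets are nonpositive by (19). ∎

## Appendix IV

*Proof of Theorem 4.* Achievability follows from Proposition 1, which, like Theorem 1, allows correlated noises.

For the converses, choose the codes and define $K,\mathbf T_k,\mathbf W$ as in Appendix II, but now let $\mathbf Y=\mathbf W+\mathbf Z_3$. For $J$ containing $K$, write $\Phi(\mathbf A)=e^{2h(\mathbf A|J)/n}/(2\pi e)$. Since $Z_{3,t}$ is independent of $W_t$,

$$e^{2(C_\Sigma-\epsilon)}\le\frac{\|\mathbf W\|^2+N_3}{\Phi(\mathbf Y)}.\tag{20}$$

1) Let $J=(K,\mathbf Z_1)$, $N'=N_3-N_2$, $\mathbf V=\mathbf W+\mathbf Z_2$ and $\mathbf L=\mathbf Y+\mathbf G$, where $\mathbf G$ is independent white Gaussian noise of variance $\tau=\sqrt\epsilon$. Keep $\Pi$ as before, and define $\theta_1,p_1$ by (14).

Costa's inequality [18] states that the entropy power of a random vector plus independent white Gaussian noise is concave in the noise variance. Apply it to $\mathbf V$ for each value of $J$, and average using the convexity of $\log(e^x+e^y)$. This yields

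$$\Phi(\mathbf Y)\ge\frac\tau{\tau+N'}\Phi(\mathbf V)+\frac{N'}{\tau+N'}\Phi(\mathbf L).$$

Causality gives $h(\mathbf V|J,\mathbf S_1)=h(\mathbf Z_2)$, and $h(\mathbf L|J,\mathbf S_1)\ge h(\mathbf Z'+\mathbf G)$. The rate–distortion bounds of Step 1 therefore give

$$\Phi(\mathbf V)\ge\frac{N_2}{1-\theta_1},\qquad \Phi(\mathbf L)\ge\frac{\tau+N'}{1-p_1}.$$

Steps 2 and 3 apply unchanged, since $Z_1,Z_2$ are independent and $\|\mathbf L-\mathbf W\|\to0$. In the limit, put $H=Q_1(1-\theta_1)$ and $D=Q_1(1-p_1)\ge H$. Then (7) gives $w\le g(D,H)$. Since $\tau/(\tau+N')\to1$, (20) gives $\overline\Gamma\le F(D,H)$. The cases $w=0$ and $H=0$ would give $\overline\Gamma=0$, which achievability excludes.

For $r<1$, the function $\log F$ is concave, because $g$ and the weighted harmonic mean of $D$ and $H$ are concave. By (12), the point $(D^*,D^*)$ maximizes it over $H\le D$ if and only if $r\ge\mu$.

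2) Let $J=(K,\mathbf Z_1',\mathbf Z_2')$, and take hats with respect to $(J,\mathbf Y)$. Put $H=\|\mathbf S_1-\hat{\mathbf S}_1\|^2$. Causality gives $h(\mathbf Y|J,\mathbf S_1)=h(\mathbf Z_3)$, so $\Phi(\mathbf Y)\ge N_3Q_1/H$.

The pair $(J,\mathbf Y)$ determines $\mathbf X_2$, and hence $\mathbf T_1+\mathbf Z_3$. Thus (17) holds in the limit, and

$$w\le\sqrt{Q_1-H}+\sqrt{P_1-H}+\sqrt{P_2}.$$

Now (20) gives $\overline\Gamma\le w^2H/Q_1\le\Gamma$. ∎

*Proof of Proposition 3.* Let $A$ collect the auxiliary variables of [1, Theorem 1], including any time-sharing variable. That theorem gives a sum rate of at most $I(A;Y_3)-I(A;S_1)$. Its distribution makes $X_2$ independent of $S_1$, both unconditionally and given $A$. The sum rate is therefore at most

$$I(A,X_2;Y_3)-I(A,X_2;S_1).$$

By [7], the maximum of this expression over distributions with $X_2$ independent of $S_1$ is the common-message capacity without feedback. The expression equals $I(A,X_2,S_1;Y_3)-I(S_1;A,X_2,Y_3)$, so it is at most

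$$\mathcal C(\|W\|^2/N_3)-\frac12\log(Q_1/H).$$

Here $W=X_1+X_2+S_1$, hats denote projection on the span of $X_2$ and $Y_3$, and $H=\|S_1-\hat S_1\|^2$.

That span contains $X_1+S_1+Z_3$, so (17) again holds in the limit. In addition, $\langle\hat S_1,X_2\rangle=\langle S_1,X_2\rangle=0$. Hence $w\le\sqrt{Q_1-H+P_2}+\sqrt{P_1-H}$, which gives the bound with $\Gamma_0$.

For $0<H<Q_1$, the objective defining $\Gamma_0$ is strictly smaller than the objective in (8). At $H=Q_1$ the two agree, but $Q_1\ne D^*$. Thus $\Gamma_0<\Gamma$. ∎
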